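\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\x}{\mathbf{x}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\begin{document}

\title{Bottleneck Chernoff Information of Gaussian Trees\\
with Many Differing Edges and Few Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the Chernoff information between two Gaussian trees
can be when they differ in $k$ edges and are observed through the best
$N_O$-dimensional linear transformation (LT). The topologies are arbitrary,
and the edge weights have magnitudes in $[a,b]$. The answer is the smaller of
$N_O\,g(\lambda_*)$ and $\frac12\ln(1+k\gamma)$, where $g(\lambda_*)$ and
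$\gamma$ are explicit functions of $a$ and $b$. This formula is exact for
$N_O=1$ and for all $N_O$ above an explicit threshold of order $\ln k$. It is
asymptotically exact as $k\to\infty$, uniformly in $N_O$, and it is always
correct within a factor $3/2$. Thus logarithmically many measurements are
necessary and sufficient to reach the worst-case error exponent of full
observation. We also show that, for scalar measurements, a grafting operation
gives the hardest pair of trees if and only if $(1+a)(1+b)\ge2$.
\end{abstract}

\section{Introduction}

Gaussian trees are among the simplest models of dependence between continuous
variables, and they can be fitted efficiently \cite{chowliu}. When two such
models are tested on independent samples, the best exponent of the average
error probability is their Chernoff information \cite{cover}. With more
hypotheses, the exponent is set by the closest pair \cite{westover}, called
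the bottleneck. We ask which pairs of trees are closest, and how the answer
depends on the number of measurements taken from each sample.

Li, Wei, Wang and Yuan \cite{li16} studied two trees related by one grafting
operation, which moves one end of an edge and keeps its weight. They expressed
the Chernoff information through a single generalized eigenvalue, both for
full observation and for the best scalar linear transformation (LT), and
proved that the ratio of the two values is at most $2$. In
\cite{li18,li18b} they described the optimal LT of any dimension in terms of
generalized eigenvalues and ordered the pairs in a chain of independent
graftings. They also found that a second, dependent grafting can
\emph{decrease} the Chernoff information. Bounds for general pairs therefore
cannot be obtained by adding up graftings.

Other work concerns different measures of difficulty. Tan, Anandkumar and
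Willsky \cite{tan} showed that the dominant error of the maximum likelihood
tree has one wrong edge. Jog and Loh \cite{jog} bounded from below the
Kullback--Leibler (KL) distance caused by a missing edge, and showed that for
general Gaussian graphs it need not grow with the number of missing edges.
Wang et al.\ \cite{wang} found the order of the sample size needed to learn a
Gaussian tree. All three papers assume full observation.

In this paper we allow arbitrary topologies, any number $k$ of differing
edges, and any LT dimension $N_O$. The trees need not have the same entropy,
or the same weights on their common edges. We assume only that all weights
have magnitude in $[a,b]$.

Our main result, Theorem~\ref{main}, is that the smallest possible Chernoff
information is governed by
\begin{align}
U(k,N_O)=\min\Big\{N_O\,g(\lambda_*),\ \tfrac12\ln(1+k\gamma)\Big\},
\qquad \gamma=\frac{a^2(1-b)}{2(1-a^2)},\label{U}
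\end{align}
with $g$ and $\lambda_*$ given in (\ref{g}) and (\ref{const}). It equals $U$
for $N_O=1$ and for $N_O$ above a threshold of order $\ln k$. It equals
$(1-o(1))U$ as $k\to\infty$, uniformly in $N_O$, and it always lies between
$\frac23U$ and $U$. The two terms come from different pairs of trees. With few
measurements the hardest pairs have their differences far apart, and with many
measurements they have them all at one edge. Moreover, when $(1+a)(1+b)<2$,
the hardest difference for a scalar LT moves both ends of an edge, so it is
not a grafting.

Our proofs use the form of the inverse covariance matrix from \cite{li16} and
the eigenvalue description of Chernoff information from \cite{li18,li18b}.
They also use Brualdi's exchange properties \cite{brualdi}, the
Donsker--Varadhan inequality \cite{dv} and Hoeffding's lemma
\cite{hoeffding}. Exchanged pairs of edges were used to compare two tree
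models by Bresler and Karzand \cite{bresler}.

Section~\ref{model} sets up the model. Section~\ref{props} gives four
propositions on the generalized eigenvalues of two arbitrary trees.
Section~\ref{bottle} contains the extremal pairs, the main theorem and a
comparison of the observation models. Section~\ref{concl} concludes, and the
proofs are in the appendices.

\section{System Model}\label{model}

A Gaussian tree $\G=(V,E,W)$ on $N$ nodes has edge weights $w_e\in(-1,1)$. It
defines $\x\sim N(\mathbf 0,\Sigma)$, where $\Sigma$ has unit diagonal and
$\sigma_{ij}$ is the product of the weights on the path from $i$ to $j$. By
\cite[Proposition 1]{li16},
\begin{align}
|\Sigma|=\prod_{e\in E}(1-w_e^2),\qquad
\Sigma^{-1}=I+\sum_{e\in E}M_e,\label{inv}
\end{align}
where, for an edge $e=ij$ of weight $w$, the symmetric matrix $M_e$ is given by
\begin{align}
\x^TM_e\x=\frac{w^2x_i^2+w^2x_j^2-2wx_ix_j}{1-w^2}
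=\frac{(x_j-wx_i)^2}{1-w^2}-x_j^2.\label{edge}
\end{align}

Let $\G_1,\G_2$ be Gaussian trees on the same nodes. An edge is \emph{shared}
if it belongs to both, and \emph{private} otherwise. The \emph{detour} of a
private edge is the path joining its endpoints in the other tree. The trees
\emph{differ in $k$ edges} if $|E_1\setminus E_2|=k$.

The generalized eigenvalues $\lambda_i$ are the eigenvalues of
$\Sigma_1\Sigma_2^{-1}$. There is a basis $\phi_1,\dots,\phi_N$ of linear
forms in $\x$ that are independent under both trees, with
$\Var_1\phi_i=\lambda_i$ and $\Var_2\phi_i=1$. Computing the Chernoff
information $CI=\max_{0\le s\le1}(-\ln\int f_1^{1-s}f_2^{s})$ of the two
densities in this basis gives, as in \cite{li18,li18b},
\begin{align}
CI=\max_{0\le s\le1}\sum_i c_s(\lambda_i),\qquad
c_s(\lambda)=\tfrac12\big[\ln(1-s+s\lambda)-s\ln\lambda\big].\label{CI}
\end{align}
Each $c_s$ is nonnegative, vanishes at $1$ and is nondecreasing on
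$[1,\infty)$. The scalar value is \cite{li16}
\begin{align}
g(\lambda)=\max_s c_s(\lambda)
=\frac12\Big\{\ln\frac{\lambda-1}{e\ln\lambda}
+\frac{\ln\lambda}{\lambda-1}\Big\}.\label{g}
\end{align}
It satisfies $g(\lambda)=g(1/\lambda)$ and is strictly increasing for
$\lambda>1$.

Define the \emph{size} of an eigenvalue $\lambda=e^{2t}$ as
$\xi=\sinh^2t=(\lambda-1)^2/(4\lambda)$. The eigenvalues of size $\xi$ are
$\Lambda(\xi)^{\pm1}$, where $\Lambda(\xi)=(\sqrt{1+\xi}+\sqrt\xi)^2$. We have
\begin{align}
\tfrac14\ln(1+\xi)=c_{1/2}(\lambda)\le g(\lambda)\le t^2/4\le\xi/4.\label{size}
\end{align}
The middle inequality is Hoeffding's lemma
$\ln(1-s+se^\theta)-s\theta\le\theta^2/8$ \cite{hoeffding}.

In the LT model we observe $\A\x$, where $\A$ has at most $N_O$ rows, which
are linearly independent. As in the binary problem of \cite{li16}, the matrix
is chosen for the pair under test:
\begin{align}
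CI_{N_O}(\G_1\|\G_2)=\sup_{\A}\ CI(\A\Sigma_1\A^T\|\A\Sigma_2\A^T).
\end{align}
For instance, we may observe any $N_O$ of the forms $\phi_i$. Taking
$N_O\ge N$ gives full observation.

Fix $0<a\le b<1$. Let $\mathcal T$ be the class of Gaussian trees, of any
size, with $a\le|w_e|\le b$ on every edge. For $k\ge1$ the \emph{bottleneck
Chernoff information} is
\begin{align}
\Gamma(k,N_O)=\inf\big\{CI_{N_O}(\G_1\|\G_2):\
\G_1,\G_2\in\mathcal T\text{ differ in $k$ edges}\big\}.
\end{align}
Besides $\gamma$ from (\ref{U}), we use the constants
\begin{align}
\bar\gamma=\frac{1+b}{2}\,\gamma,\qquad
\gamma_*=\min\{\gamma,\ (1+a)\bar\gamma\},\qquad
\lambda_*=\Lambda(\gamma_*).\label{const}
\end{align}

\section{Propositions on the generalized eigenvalues of two trees}\label{props}

\subsection{$N_O$-dim LT observation}

The private edges define the matrix
\begin{align}
\Omega=\sum_{e\in E_1\setminus E_2}M_e-\sum_{f\in E_2\setminus E_1}M_f,
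\end{align}
whose rank is at most $4k$. Observing its range already separates the trees,
whatever the weights of the shared edges are.

\begin{prop}\label{kl}
Let $\G_1,\G_2$ differ in $k\ge1$ edges, with $|w_e|\le b$ on all edges and
$|w_e|\ge a$ on private edges. If the row space of $\A$ contains the range of
$\Omega$, then the KL distance between the two laws of $\A\x$, in either
direction, is at least $\max\{2k\gamma,\ \bar\gamma\rank\Omega\}$.
\end{prop}

The proof matches each private edge with an edge on its detour. Matched edges
with no common node can add more to the rank, but they also add more to the
distance.

Having both directions matters. One extreme eigenvalue contributes linearly to
one KL distance but only logarithmically to the other. The next proposition
uses this to bound the few largest sizes.

\begin{prop}\label{top}
Consider two zero-mean Gaussian laws in dimension $R\ge2$ whose KL distances
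in both directions are at least $2\sigma>0$. Let $\xi_1\ge\dots\ge\xi_R$ be
the sizes of their generalized eigenvalues. Then for every integer $d\ge2$,
\begin{align}
\sum_{i\le\min\{d,R\}}\ln(1+\xi_i)\ \ge\
\min\Big\{2\ln(1+\sigma),\ d\ln\Big(1+\frac{2\sigma}{R}\Big)\Big\}.\label{topeq}
\end{align}
\end{prop}

\subsection{$1$-dim LT observation}

Private edges $e\in E_1$ and $f\in E_2$ form an \emph{exchange pair} if each
lies on the detour of the other. Every private edge $e$ has such a partner:
take an edge of its detour that joins the two components left by deleting $e$
from its own tree. We call a nonzero linear form in $\x$ a \emph{witness} if
its variance under one tree is at least $\lambda_*$ times its variance under
the other.

\begin{prop}\label{witness}
Let $e,f$ be an exchange pair of $\G_1,\G_2\in\mathcal T$. There is a witness
that involves only the endpoints of $e$ and $f$. If $e=ji$ and $f=ji'$ have a
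common endpoint $j$, there is a witness in the span of $x_j-w_ex_i$ and
$x_j-w_fx_{i'}$.
\end{prop}

Edges with a common endpoint give the term $\gamma$ in $\gamma_*$, and
disjoint edges give the term $(1+a)\bar\gamma$.

\subsection{The critical parameter $\lambda_*$}

Witnesses of different edges may be strongly correlated, so they need not give
many large eigenvalues. We show that if they give only a few, then one of
those is very large.

\begin{prop}\label{mass}
For each $\mu\in(1,\lambda_*)$ there is a constant $C=C(a,b,\mu)$ such that,
whenever $\G_1,\G_2\in\mathcal T$ differ in $k$ edges,
\begin{align}
\sum_{i:\ \lambda_i\notin[1/\mu,\,\mu]}\big(2+\lambda_i+\lambda_i^{-1}\big)
\ \ge\ k/C.\label{masseq}
\end{align}
\end{prop}

No bound on the degrees or on $N$ is needed. Every witness has a substantial
component along the eigenvectors counted in (\ref{masseq}). The proof traces
this component to the innovation of a nearby edge, and then uses the
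orthogonality of the innovations of each tree.

\section{Chernoff information of the bottleneck trees}\label{bottle}

\subsection{The extremal pairs}

We use the following constructions.
\begin{itemize}
\item The \emph{concentrated pair} has a shared edge $12$ of weight $b$, and
$k$ leaves whose edges have weight $a$. The leaves are attached to node $1$ in
$\G_1$ and to node $2$ in $\G_2$. For $k=1$ this is the \emph{$3$-node pair}
of \cite{li16}.
\item The \emph{$4$-node pair} consists of the chains $3-1-2-4$ and
$1-3-4-2$, both with weights $b,a,b$. They differ in one edge.
\item A \emph{dispersed pair} consists of $k$ copies of the $3$-node pair, or
$k$ copies of the $4$-node pair. Consecutive copies are joined at their nodes
$1$ by shared paths of $n$ edges of weight $a$.
\end{itemize}

\begin{prop}\label{examples}
The concentrated pair has $CI=\frac12\ln(1+k\gamma)$. The generalized
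eigenvalues other than $1$ are $\Lambda(\gamma)^{\pm1}$ for the $3$-node
pair. For the $4$-node pair they are $\Lambda((1+a)\bar\gamma)^{\pm1}$ and
$\Lambda((1-a)\bar\gamma)^{\pm1}$. As $n\to\infty$, those of a dispersed pair
converge to $k$ copies of the corresponding list.
\end{prop}

In each of these pairs the two trees have the same entropy. The theorem below
therefore also holds if equal entropy is imposed, as it is in \cite{li16}.

\subsection{The bottleneck in every dimension}

\begin{thm}\label{main}
Let $0<a\le b<1$, and let $U$ be given by (\ref{U}).
\begin{enumerate}
\item $\Gamma(k,N_O)=U(k,N_O)$ if $N_O=1$, and also if
\begin{align}
N_O\ \ge\ N_k:=\frac{2\ln(1+k\gamma)}{\ln(1+\bar\gamma)}.
\end{align}
The value is $g(\lambda_*)$ in the first case and $\frac12\ln(1+k\gamma)$ in
the second.
\item For fixed $a$ and $b$, $\Gamma(k,N_O)/U(k,N_O)\to1$ as $k\to\infty$,
uniformly over $N_O\ge1$.
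\item For all $k$ and $N_O$, we have
$U(k,N_O)/\kappa\le\Gamma(k,N_O)\le U(k,N_O)$, where
\begin{align}
\kappa=\min\Big\{1+a,\ \frac{2}{1+b}\Big\}\Big(1+\frac{a^2}{8}\Big)<\frac32 .
\end{align}
\end{enumerate}
\end{thm}

The upper bound comes from Proposition~\ref{examples}. The lower bounds for
finite $k$ come from Propositions~\ref{kl}--\ref{witness}, and the limit comes
from Proposition~\ref{mass}. By part 3, the formula is also asymptotically
exact as $a\to0$, uniformly in $b$, $k$ and $N_O$.

The theorem settles when a grafting is the bottleneck for scalar measurements.
Suppose an edge of weight $w_2$ is grafted across a path whose weights have
product $w_1$. By \cite{li16}, the generalized eigenvalues other than $1$ are
$\big(\frac{\sqrt\beta+w_2}{\sqrt\beta-w_2}\big)^{\pm1}$ with
$\beta=w_2^2+2\frac{1-w_2^2}{1-w_1}$. Their size is
\begin{align}
\frac{w_2^2(1-w_1)}{2(1-w_2^2)},\label{graft}
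\end{align}
whose minimum in $\mathcal T$ is $\gamma$. So a single grafting attains
$\Gamma(1,1)=g(\lambda_*)$ if and only if $\gamma_*=\gamma$, that is, if and
only if $(1+a)(1+b)\ge2$. Otherwise the $4$-node pair is strictly harder than
every pair related by one grafting.

\subsection{Comparing LT observation with full observation}

Following \cite{li16}, we count the cost of measurements by dividing by $N_O$.
For large $k$, the normalized bottleneck $\Gamma/N_O$ stays at its scalar
value $g(\lambda_*)$, up to a factor $1-o(1)$, until $N_O$ reaches about
$\ln k/(2g(\lambda_*))$. Further measurements add nothing to first order, and
beyond $N_k$ they add nothing at all.

For a single pair, the factor $2$ of \cite{li16} extends as follows.

\begin{prop}\label{ratio}
Suppose that $\G_1,\G_2\in\mathcal T$ differ in $k\ge1$ edges and have equal
weights on their shared edges. Then for $N_O\le4k$,
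\begin{align}
1\le CI/CI_{N_O}\le 4k/N_O .
\end{align}
No smaller upper bound holds for all $a$ and $b$.
\end{prop}

In particular, for one differing edge and one measurement, the best factor is
$4$ once the difference is not required to be a grafting.

\section{Conclusion}\label{concl}

The bottleneck Chernoff information of Gaussian trees grows linearly in the
number of measurements until it reaches a ceiling that is logarithmic in the
number of differing edges. We have found the exact slope and the exact
ceiling. For finite $k$ and $2\le N_O<N_k$, our bounds determine the value
only within the factor $\kappa$. We have also left open the $m$-ary problem in
which one matrix $\A$ must serve all pairs.

\newpage
\appendices

\section{Proof of Proposition~\ref{kl}}

Exchanging the trees only changes the sign of $\Omega$. So it suffices to
bound $D=D(\A\Sigma_1\A^T\|\A\Sigma_2\A^T)$.

1) \emph{Matching.} There is a bijection
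$\pi:E_2\setminus E_1\to E_1\setminus E_2$ such that $\pi(f)$ lies on the
detour of $f$ \cite{brualdi}. To see this, take $F\subseteq E_2\setminus E_1$
and let $F'$ be the set of private edges on the detours of its members. The
endpoints of each edge of the forest $(E_1\cap E_2)\cup F$ are connected in
$(E_1\cap E_2)\cup F'$. Hence $|F|\le|F'|$, and Hall's theorem applies.

Let $l$ be the number of edges $f$ that have no endpoint in common with
$\pi(f)$. For these, $M_{\pi(f)}-M_f$ has rank at most $4$. If the two edges
have a common endpoint $j$, the terms $x_j^2$ in the last expression of
(\ref{edge}) cancel, and the rank is at most $2$. Therefore
\begin{align}
\rank\Omega\le2(k+l).\label{rank}
\end{align}
Let $\rho_f$ be the correlation of the endpoints of $f$ under $\G_1$. The
detour of $f$ has at least two edges, and at least three if $f$ and $\pi(f)$
are disjoint. So $|\rho_f|\le\theta_f|w_{\pi(f)}|$, where $\theta_f=b^2$ for
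the $l$ disjoint pairs and $\theta_f=b$ for the others.

2) \emph{The KL distance.} The statistic $q=-\frac12\x^T\Omega\x$ is a
function of $\A\x$. The Donsker--Varadhan inequality therefore gives
$D\ge\mathbb E_1q-\ln\mathbb E_2e^q$. By (\ref{edge}), the edges of $\G_1$
contribute nothing to $\mathbb E_1q$, and
\begin{align}
\mathbb E_1q=\sum_{f\in E_2\setminus E_1}\frac{w_f^2-w_f\rho_f}{1-w_f^2}.
\end{align}
By (\ref{inv}), $\Sigma_2^{-1}+\Omega$ is the inverse covariance matrix of a
Gaussian tree. That tree has edge set $E_1$, the weights of $\G_2$ on shared
edges, and the weights of $\G_1$ on the others. Hence
\begin{align}
-\ln\mathbb E_2e^q=\frac12\ln\frac{|\Sigma_2^{-1}+\Omega|}{|\Sigma_2^{-1}|}
=\frac12\sum_{f\in E_2\setminus E_1}\ln\frac{1-w_f^2}{1-w_{\pi(f)}^2}.
\end{align}
Put $u=|w_f|$ and $w=|w_{\pi(f)}|$. Since $\ln y\ge1-1/y$, the contribution of
$f$ to the two sums is at least
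\begin{align}
\frac{u^2-\theta_fuw}{1-u^2}+\frac{w^2-u^2}{2(1-u^2)}
=\frac{(u-w)^2+2(1-\theta_f)uw}{2(1-u^2)}\ge\frac{(1-\theta_f)a^2}{1-a^2}.
\end{align}
Summing gives $D\ge2\gamma(k+bl)\ge2k\gamma$. Since $l\le k$, we also have
$2(k+bl)\ge(1+b)(k+l)$. With (\ref{rank}) this gives
$D\ge2\bar\gamma(k+l)\ge\bar\gamma\rank\Omega$.

\section{Proof of Proposition~\ref{top}}

Write the eigenvalues as $e^{2t_i}$, and let $h(t)=\frac12(e^{2t}-1-2t)$. The
two KL distances are $\sum_ih(t_i)$ and $\sum_ih(-t_i)$. Define
$h_\pm(\sinh^2t)=h(\pm t)$ for $t\ge0$. Then
\begin{align}
h_+(\xi)+h_-(\xi)=2\xi,\qquad h_\pm'(\sinh^2t)=1\pm\tanh t.
\end{align}
So $h_+$ is convex with $h_+(0)=0$, and hence superadditive. Also
$h_-\le h_+$, $h_+'\ge1$, and $h_-'(\xi)\le1-\tanh^2t=1/(1+\xi)$.

Let $\Phi(z)=\sum_{i\le\min\{d,R\}}\ln(1+z_i)$, and consider the polytope
\begin{align}
\mathcal P=\Big\{z:\ \sigma\ge z_1\ge\dots\ge z_R\ge0,\
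\sum_iz_i=2\sigma\Big\}.
\end{align}

1) \emph{Some $z\in\mathcal P$ has $\Phi(z)\le\Phi(\xi)$.} It suffices to find
a nonincreasing vector with entries in $[0,\sigma]$, sum at least $2\sigma$
and $\Phi(z)\le\Phi(\xi)$, since it can then be scaled down. Averaging the two
hypotheses gives $\sum_i\xi_i\ge2\sigma$. So if $\xi_1\le\sigma$, we take
$z=\xi$.

Suppose $\xi_1>\sigma$. By exchanging the two laws we may assume $t_1>0$. Put
$\delta=\ln\frac{1+\xi_1}{1+\sigma}$ and $Y=\sum_{i\ge2}\xi_i$. Then
\begin{align}
h_+(\sigma)+h_-(\sigma)=2\sigma\le\sum_ih(-t_i)
\le h_-(\xi_1)+h_+(Y)\le h_-(\sigma)+\delta+h_+(Y).
\end{align}
Since $h_+'\ge1$, it follows that $Y+\delta\ge\sigma$. Take $z_1=\sigma$,
$z_2=\min\{\xi_2+\delta,\sigma\}$, and $z_i=\min\{\xi_i,\sigma\}$ for $i\ge3$.
This vector is nonincreasing, and its sum is at least $2\sigma$. The first
term of $\Phi$ has decreased by $\delta$, the second has increased by at most
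$\delta$, and no other term has increased.

2) \emph{The minimum over $\mathcal P$.} The function $\Phi$ is concave, so it
attains its minimum at a vertex. The polytope $\mathcal P$ is a hyperplane
section of the simplex with vertices $(\sigma,\dots,\sigma,0,\dots,0)$, so its
vertices lie on edges of that simplex. Each vertex of $\mathcal P$ therefore
has $j$ nonzero entries, for some $2\le j\le R$, and these entries are
\begin{align}
\Big(\frac{2\sigma}j,\dots,\frac{2\sigma}j\Big)\qquad\text{or}\qquad
\Big(\sigma,\frac{\sigma}{j-1},\dots,\frac{\sigma}{j-1}\Big).
\end{align}
If $j\le d$, then $\Phi\ge2\ln(1+\sigma)$ in both cases, because
$y\ln(1+c/y)$ increases in $y$ for $c>0$. If $j>d$, the first vector gives
$\Phi=d\ln(1+2\sigma/j)\ge d\ln(1+2\sigma/R)$.

It remains to treat the second vector with $j>d$. Here $\Phi=P+(d-1)Q$, where
$P=\ln(1+\sigma)$ and $Q=\ln(1+\frac\sigma{j-1})\le P$. If $(d-1)Q\ge P$, then
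$\Phi\ge2P$. Otherwise $d<1+P/Q$, and
\begin{align}
\frac{\Phi}{d}=Q+\frac{P-Q}{d}\ \ge\ \frac{2PQ}{P+Q}.
\end{align}
The function
\begin{align}
y\mapsto\frac1{\ln(1+\sigma/y)}=\frac1\sigma\int_0^1y^{1-s}(y+\sigma)^s\,ds
\end{align}
is concave for $y>0$, because each integrand is a weighted geometric mean of
affine functions. Comparing its values at $1$, at $j-1$ and at their midpoint
$j/2$ gives $\frac{2PQ}{P+Q}\ge\ln(1+2\sigma/j)$. So
$\Phi\ge d\ln(1+2\sigma/R)$, and (\ref{topeq}) follows.

\section{Proof of Proposition~\ref{witness}}

It suffices to find two independent linear forms, in the required span, whose
two covariance matrices have a generalized eigenvalue of size at least
$\gamma_*$. The corresponding eigenvector is a witness.

\subsection{The edges have a common endpoint}

Let $e=ji$ and $f=ji'$. The marginal laws of these three nodes are the
Gaussian chains $j-i-i'$ and $j-i'-i$. In each chain the weight of $ii'$ has
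magnitude at most $b$, so Proposition~\ref{kl} applies with $k=1$. By
(\ref{edge}), the range of their matrix $\Omega$ is spanned by the coefficient
vectors of $x_j-w_ex_i$ and $x_j-w_fx_{i'}$. Both KL distances for these two
forms are therefore at least $2\gamma$. The average of the two distances is
$\xi_1+\xi_2$, so $\xi_1\ge\gamma$.

\subsection{The edges are disjoint}

Let $e=ij$ and $f=i'j'$, labelled so that the detour of $f$ visits
$i',i,j,j'$ in this order. Put $w=|w_e|$ and
\begin{align}
z=x_i-\sgn(w_e)x_j,\qquad z'=x_{i'}-\sgn(w_f)x_{j'}.
\end{align}
Under $\G_1$, let $\alpha$ be the correlation of $x_i$ and $x_{i'}$, and let
$\beta$ be that of $\sgn(w_e)x_j$ and $\sgn(w_f)x_{j'}$. Then
$|\alpha|,|\beta|\le b$, and
\begin{align}
\Var_1z=2(1-w),\quad \Var_1z'=2(1-\alpha\beta w),\quad
\Cov_1(z,z')=(\alpha+\beta)(1-w).
\end{align}
Let $S_m$ be the covariance matrix of $(z,z')$ under $\G_m$, and write
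\begin{align}
\frac{S_m}{\sqrt{|S_m|}}=
\begin{bmatrix}p_m-q_m&r_m\\ r_m&p_m+q_m\end{bmatrix},
\qquad p_m=\sqrt{1+q_m^2+r_m^2}.
\end{align}
From $(\alpha+\beta)^2\ge4\alpha\beta$ we get $|S_1|\le4(1-w)(1-\alpha\beta)$.
Hence $q_1=w(1-\alpha\beta)/\sqrt{|S_1|}$ is positive, and
\begin{align}
q_1^2\ge\frac{w^2(1-\alpha\beta)}{4(1-w)}\ge\frac{a^2(1-b^2)}{4(1-a)}
=(1+a)\bar\gamma.
\end{align}
Relabelling the endpoints of $e$ or $f$ changes $z$ or $z'$ at most by a sign.
So the same argument applies under $\G_2$ with $z$ and $z'$ exchanged. It
gives $q_2<0$ and $q_2^2\ge(1+a)\bar\gamma$.

Let $e^{2t_1},e^{2t_2}$ be the eigenvalues of $S_1S_2^{-1}$. Taking the trace
and applying the Cauchy--Schwarz inequality,
\begin{align}
\cosh(t_1-t_2)=p_1p_2-r_1r_2-q_1q_2
\ge\sqrt{(1+q_1^2)(1+q_2^2)}+|q_1q_2|\ge1+2(1+a)\bar\gamma.
\end{align}
Therefore $\max_i\sinh^2t_i\ge\sinh^2\frac{t_1-t_2}2\ge(1+a)\bar\gamma$.

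\section{Proof of Proposition~\ref{mass}}

Let $J=\{i:\lambda_i\notin[1/\mu,\mu]\}$, and let $\Theta$ be the sum in
(\ref{masseq}). For a linear form $z=\sum_iz_i\phi_i$ define the seminorm
\begin{align}
\|z\|^2=\sum_{i\in J}(1+\lambda_i)z_i^2\ \le\ \Var_1z+\Var_2z.
\end{align}
In particular, $\|x_v\|\le\sqrt2$ for every node $v$.

Root both trees. In this proof a shared edge counts as two edges, one in each
tree. An edge $e$ with upper endpoint $i$ and lower endpoint $j$ has the
\emph{innovation}
\begin{align}
\varepsilon_e=(x_j-w_ex_i)/\sqrt{1-w_e^2}.
\end{align}
Under their own tree, the innovations are uncorrelated with unit variance, and
$\varepsilon_e$ is uncorrelated with every node that is not below $e$.

1) \emph{Witnesses have large seminorm.} Let $z$ be a witness, scaled so that
its larger variance, say $\Var_mz$, equals $1$. Indices outside $J$ contribute
nonpositive terms to $\Var_mz-\mu\Var_{3-m}z$. Hence
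\begin{align}
\|z\|^2\ge\Var_mz-\mu\Var_{3-m}z\ge1-\mu/\lambda_*.
\end{align}
Suppose that $z=\sum_v\alpha_vx_v$ involves at most four nodes, all lying on
one path of $\G_m$. These nodes form a Gaussian chain with weights of
magnitude at most $b$. By (\ref{inv}), the diagonal entries of its inverse
covariance matrix are at most $2/(1-b^2)$. The Cauchy--Schwarz inequality then
gives $\alpha_v^2\le2/(1-b^2)$. Put
\begin{align}
\eta_0=\frac a4\sqrt{(1-\mu/\lambda_*)(1-b^2)/2}.
\end{align}
The triangle inequality and Proposition~\ref{witness} give two facts about an
exchange pair $e,f$.
\begin{itemize}
\item[(W1)] Some endpoint $v$ of $e$ or $f$ has $\|x_v\|\ge\eta_0$.
\item[(W2)] If $e$ and $f$ have the same lower endpoint, then
$\max\{\|\varepsilon_e\|,\|\varepsilon_f\|\}\ge\eta_0$.
\end{itemize}
For (W2), the witness is a combination of $\varepsilon_e$ and $\varepsilon_f$.
The coefficient of each is at most $|\alpha_v|/a$ in magnitude, where $v$ is
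the upper endpoint of that edge.

The size of $1/(1-a)$ is $\frac{a^2}{4(1-a)}>\gamma_*$, so
$1/(1-a)>\lambda_*$. We can therefore choose an integer $L$ and a number
$\eta>0$, depending only on $a,b,\mu$, such that
\begin{align}
\frac{1-b^L}{1-a}\ge\lambda_*,\qquad
\frac1a\Big(\sqrt2\,b^L+\frac{2\eta}{(1-b)^2}\Big)<\eta_0.\label{choice}
\end{align}
Suppose that a private edge $e=ij$ has a detour longer than $L$. Then
$x_i-\sgn(w_e)x_j$ has variance at most $2(1-a)$ under the tree of $e$, and at
least $2(1-b^L)$ under the other. So it is a witness, which gives a third
fact.
\begin{itemize}
\item[(W3)] A private edge whose detour is longer than $L$ has an endpoint $v$
with $\|x_v\|\ge\eta_0$.
\end{itemize}

2) \emph{Three small sets of edges.} Call an edge \emph{good} if
$\|\varepsilon_e\|<\eta$, and let $B_0$ be the set of all other edges.
Bessel's inequality in each tree gives, for every index $i$,
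\begin{align}
\sum_{e\in E_1}(\varepsilon_e)_i^2\le1/\lambda_i,\qquad
\sum_{f\in E_2}(\varepsilon_f)_i^2\le1.\label{bessel}
\end{align}
So the sum of $\|\varepsilon_e\|^2$ over both trees is at most
$\sum_{i\in J}(1+\lambda_i)(1+1/\lambda_i)=\Theta$. Thus
$|B_0|\le\Theta/\eta^2$.

The detour of a private edge $e$ consists of two branches, one possibly empty,
which climb from the endpoints of $e$ to their lowest common ancestor. Let
$\mathcal N(e)$ consist of the first $L$ edges of each branch, or the whole
branch if it is shorter. Take $e\in E_1$ and $f\in\mathcal N(e)$. Exactly one
endpoint of $e$ is below $f$ in $\G_2$. It is at most $L-1$ steps below the
lower endpoint of $f$, and its coefficient in $\varepsilon_e$ has magnitude at
least $a$. Therefore
\begin{align}
|\Cov_2(\varepsilon_e,\varepsilon_f)|\ge c:=a^L\sqrt{1-b^2}.\label{near}
\end{align}
For all forms $y,z$ we have
$\Cov_2(y,z)=\Cov_1\big(y,\sum_iz_i\phi_i/\lambda_i\big)$. Bessel's inequality
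under $\G_1$ then gives, for $f\in E_2$,
\begin{align}
\sum_{e\in E_1}\Cov_2(\varepsilon_e,\varepsilon_f)^2
\le\sum_i\frac{(\varepsilon_f)_i^2}{\lambda_i}
\le\mu+\sum_{i\in J}\frac{(\varepsilon_f)_i^2}{\lambda_i}.
\end{align}
Let $B$ be any set of edges, and sum this over $f\in B\cap E_2$. By
(\ref{bessel}), the result is at most
$\mu|B\cap E_2|+\sum_{i\in J}1/\lambda_i$. With the trees exchanged, the
corresponding bound is $\mu|B\cap E_1|+\sum_{i\in J}\lambda_i$. Together with
(\ref{near}), these bounds give
\begin{align}
\#\{e\text{ private}:\ \mathcal N(e)\cap B\ne\emptyset\}
\le(\mu|B|+\Theta)/c^2.
\end{align}
For $r=0,1$, let $B_{r+1}$ consist of $B_r$ and all private edges $e$ for
which $\mathcal N(e)$ meets $B_r$. Then $|B_2|\le C\Theta$ for a constant
$C=C(a,b,\mu)$. It remains to show that $B_2$ contains every private edge.

3) \emph{A private edge outside $B_1$ has its whole detour in
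$\mathcal N(e)$.} For a good edge with upper endpoint $i$ and lower endpoint
$j$, we have $\|x_j\|\le b\|x_i\|+\eta$. So along a downward path of $n$ good
edges from $u$ to $v$,
\begin{align}
\|x_v\|\le b^n\|x_u\|+\eta/(1-b).\label{down}
\end{align}
Also, the endpoints $v,v'$ of a good edge satisfy, in either order,
\begin{align}
\|x_{v'}\|\le(\|x_v\|+\eta)/a.\label{across}
\end{align}
Let $e\notin B_1$ be private. Then $e$ and all edges of $\mathcal N(e)$ are
good. Suppose that the branch from an endpoint $v$ of $e$ is longer than $L$.
By (\ref{down}), $\|x_v\|\le\sqrt2\,b^L+\eta/(1-b)$. By (\ref{across}) and
(\ref{choice}), both endpoints of $e$ then have seminorm below $\eta_0$. This
contradicts (W3). So $\mathcal N(e)$ is the whole detour, and all its edges
are good.

4) \emph{No private edge lies outside $B_2$.} Suppose that $e$ does, say
$e\in E_1$, and let $f$ be an exchange partner of $e$. By step 3,
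$f\in\mathcal N(e)$, so $f\notin B_1$. Hence $e$, $f$ and all edges of both
detours are good. Let $u$ be the endpoint of $e$ that is below $f$ in $\G_2$.
Let $v$ be the endpoint of $f$ that is below $e$ in $\G_1$.

If $u=v$, this node is the lower endpoint of both $e$ and $f$. Since
$\eta<\eta_0$, this contradicts (W2).

If $u\ne v$, the detour of $f$ contains a downward path of $\G_1$ from $u$ to
$v$, and the detour of $e$ contains a downward path of $\G_2$ from $v$ to $u$.
Both paths have positive length. Applying (\ref{down}) to both gives
$\|x_u\|,\|x_v\|\le\eta/(1-b)^2$. By (\ref{across}) and (\ref{choice}), all
endpoints of $e$ and $f$ have seminorm below $\eta_0$. This contradicts (W1).

Thus $2k\le|B_2|\le C\Theta$, which proves the proposition.

\section{Proof of Proposition~\ref{examples}}

1) In the concentrated pair, $(x_1,x_2)$ has the same law under both trees,
and $\Var(x_1-x_2)=2(1-b)$. Given $(x_1,x_2)$, the leaves are independent with
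variance $1-a^2$, and their mean is $ax_1$ or $ax_2$. Hence
\begin{align}
\int f_1^{1-s}f_2^s
=\mathbb E\exp\Big(-\frac{s(1-s)ka^2(x_1-x_2)^2}{2(1-a^2)}\Big)
=\big(1+4s(1-s)k\gamma\big)^{-1/2}.
\end{align}
This is smallest at $s=1/2$, so $CI=\frac12\ln(1+k\gamma)$. The eigenvalues of
the $3$-node pair follow from (\ref{graft}) with $w_1=b$ and $w_2=a$.

2) In the $4$-node pair, the forms $x_1-x_2$ and $x_3-x_4$ are uncorrelated
with $x_1+x_2$ and $x_3+x_4$ under both trees. Under $\G_1$, the covariance
matrix of $(x_1\mp x_2,\,x_3\mp x_4)/\sqrt2$ is
\begin{align}
\begin{bmatrix}1\mp a&b(1\mp a)\\ b(1\mp a)&1\mp ab^2\end{bmatrix}.
\end{align}
Under $\G_2$ the diagonal entries are exchanged. Both determinants equal
$(1\mp a)(1-b^2)$. So each block has generalized eigenvalues $\lambda^{\pm1}$
with
\begin{align}
\lambda+\lambda^{-1}-2=\frac{a^2(1-b^2)^2}{(1\mp a)(1-b^2)}
=4(1\pm a)\bar\gamma.
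\end{align}

3) In a dispersed pair, $\Sigma_1\Sigma_2^{-1}=I-\Sigma_1\Omega$. The matrix
$\Omega$ is supported on the set $S$ of nodes of the $k$ copies. So the
nonzero eigenvalues of $\Sigma_1\Omega$ are those of
$(\Sigma_1)_{SS}\Omega_{SS}$. The matrix $\Omega_{SS}$ is block diagonal and
does not depend on $n$. The correlations between different copies are at most
$a^n$, which tends to $0$. The claim follows from the continuity of
eigenvalues.

\section{Proof of Theorem~\ref{main}}

\emph{Upper bound.} The concentrated pair and the data processing inequality
give $\Gamma\le\frac12\ln(1+k\gamma)$. Next, suppose that all generalized
eigenvalues of a pair lie in $[1/\lambda,\lambda]$. Those obtained after any
LT are variance ratios of linear forms, so they lie in the same interval. By
(\ref{CI}),
\begin{align}
CI_{N_O}\le N_O\,g(\lambda).\label{sub}
\end{align}
Take the dispersed pair built from the $3$-node pair if $\gamma_*=\gamma$, and
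from the $4$-node pair otherwise. Letting $n\to\infty$ in (\ref{sub}) gives
$\Gamma\le N_O\,g(\lambda_*)$. Thus $\Gamma\le U$.

For the lower bounds, let $\G_1,\G_2\in\mathcal T$ differ in $k$ edges.

\emph{Part 1.} Observing a witness from Proposition~\ref{witness} gives
$CI_1\ge g(\lambda_*)$. Hence $\Gamma(k,1)=U(k,1)=g(\lambda_*)$.

Let $N_O\ge2$ and $R=\max\{2,\rank\Omega\}$. Choose $R$ independent linear
forms whose span contains the range of $\Omega$. By Proposition~\ref{kl}, both
of their KL distances are at least $2\sigma:=\max\{2k\gamma,R\bar\gamma\}$;
for $R=2$ we use $\bar\gamma\le\gamma$. Diagonalize these forms, and keep the
$\min\{N_O,R\}$ coordinates of largest size. Take $s=1/2$ in (\ref{CI}). Then
(\ref{size}) and Proposition~\ref{top} give
\begin{align}
CI_{N_O}\ge\min\Big\{\frac{N_O}4\ln(1+\bar\gamma),\
\frac12\ln(1+k\gamma)\Big\}.\label{lower}
\end{align}
If $N_O\ge N_k$, then $N_O\ge2$ and the minimum is its second term. This
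matches the upper bound.

\emph{Part 2.} By part 1 we may assume $N_O<N_k=O(\ln k)$. Fix
$\mu\in(1,\lambda_*)$.

Suppose that at least $2N_O$ eigenvalues lie outside $[1/\mu,\mu]$. After
exchanging the trees if necessary, $N_O$ of them exceed $\mu$. Observe the
corresponding forms $\phi_i$, and choose $s$ to maximize $c_s(\mu)$. This
gives $CI_{N_O}\ge N_O\,g(\mu)$.

Otherwise, by Proposition~\ref{mass}, some eigenvalue has
$2+\lambda_i+\lambda_i^{-1}\ge k/(2CN_k)$. Then
$\max\{\lambda_i,\lambda_i^{-1}\}\ge k/(8CN_k)$. By (\ref{g}),
$g(\lambda)=\frac12\ln\lambda-O(\ln\ln\lambda)$ as $\lambda\to\infty$. So
observing $\phi_i$ alone gives $CI_{N_O}\ge\frac12\ln k-O(\ln\ln k)$, with a
constant depending only on $a,b,\mu$.

The two cases together show that
\begin{align}
\liminf_{k\to\infty}\ \inf_{N_O\ge1}\frac{\Gamma(k,N_O)}{U(k,N_O)}
\ge\frac{g(\mu)}{g(\lambda_*)}.
\end{align}
Now let $\mu$ increase to $\lambda_*$.

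\emph{Part 3.} Since $a\le b$, we have $\bar\gamma\le a^2/4$. Using
(\ref{size}) and $y\le(1+y/2)\ln(1+y)$ for $y\ge0$,
\begin{align}
4g(\lambda_*)\le\gamma_*=\min\Big\{1+a,\frac2{1+b}\Big\}\bar\gamma
\le\kappa\ln(1+\bar\gamma).
\end{align}
As $\kappa\ge1$, (\ref{lower}) gives $\Gamma\ge U/\kappa$ for $N_O\ge2$.
Part 1 covers $N_O=1$. Finally,
$\kappa\le\min\{1+a,\frac2{1+a}\}(1+a^2/8)$. This expression increases up to
$a=\sqrt2-1$ and decreases from there to $a=1$. Its maximum is less than
$1.45$.

\section{Proof of Proposition~\ref{ratio}}

The lower bound is the data processing inequality. For the upper bound, the
hypothesis gives $\Sigma_1^{-1}-\Sigma_2^{-1}=\Omega$, so at most $4k$
generalized eigenvalues differ from $1$. At the optimal $s$, the $N_O$ largest
terms of (\ref{CI}) therefore sum to at least $\frac{N_O}{4k}CI$. Observing
the corresponding forms $\phi_i$ proves the bound.

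For sharpness, take the dispersed pair built from the $4$-node pair, and let
$n\to\infty$. By Proposition~\ref{examples}, (\ref{size}) and (\ref{sub}),
\begin{align}
\liminf_{n\to\infty}\frac{CI}{CI_{N_O}}
\ge\frac{4k\,\ln\big(1+(1-a)\bar\gamma\big)}{N_O\,(1+a)\bar\gamma}.
\end{align}
The right side tends to $4k/N_O$ as $a\to0$.

\end{document}
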